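\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title[Time-uniform continuity of closed queueing networks]{Time-Uniform
Continuity of Large Closed Single-Server Queueing Networks with Any
Number of Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper deals with closed networks of single-server stations. The
routing matrix is fixed and irreducible, the service rates lie in a
fixed compact subset of $(0,\infty)$, and the service times have a
uniformly bounded exponential moment. A reference network with regular
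service-time densities (of phase type, for instance) is compared with a
perturbed network having the same mean service times. If the
service-time distributions are within $\delta$ in the Hellinger metric,
then the joint non-stationary queue-length distributions are within
$O(\delta\log^{18}(1/\delta))$ in total variation. Up to the logarithm,
this is best possible. For Kolmogorov's metric we obtain
$O(\delta^{1/2}\log^{18}(1/\delta))$. The bounds are uniform in time, in
the number of units, in their initial allocation and in the rates. Any
number of stations may therefore be bottlenecks, or arbitrarily close to
being bottlenecks. Under the same assumptions the bounds hold for open
networks, whether stable, critical or overloaded.
\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}

This paper is concerned with the continuity of queueing networks, that
is, with the error made in the queue-length distribution when the
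service-time distributions are known only approximately. For a large
closed network, one wants an estimate that does not deteriorate as the
number of units and the time horizon grow, and that survives the
presence of bottlenecks.

Our networks consist of $K\geq2$ single-server, first-come-first-served
stations, among which $N\geq1$ units circulate. A unit leaving station
$i$ joins station $j$ with probability $p_{ij}$, and the matrix
$P=(p_{ij})$ is irreducible. A service at station $i$ has duration
$\xi/\mu_i$, where the \emph{length} $\xi$ is a positive random variable
with mean 1. All lengths and routing decisions are independent. At time
0 there are $x_i$ units at station $i$, and each nonempty station begins
a service. In the reference network the lengths at station $i$ have
distribution function $G_i$, and in the perturbed network they have
distribution function $H_i$. The vectors of queue-lengths are denoted
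$Q^G(t)$ and $Q^H(t)$.

Large closed networks with bottlenecks have been studied by Whitt
\cite{W84}, Kogan and Liptser \cite{KL}, and Anselmi, D'Auria and Walton
\cite{ADW}, among others. Our starting point is the paper of Abramov
\cite{A}, who raised the continuity problem for their
\emph{non-stationary} distributions. He considered a state dependent hub
with nearly memoryless service, surrounded by exponential satellites of
which exactly one is a bottleneck. His bounds concern the marginal
distribution at a non-bottleneck satellite in the limit $N\to\infty$.

Continuity theory itself was begun by Kennedy \cite{Ke} and Whitt
\cite{W74}, and was made quantitative by Zolotarev \cite{Z}; see also
\cite{KR}. For networks we mention Borovkov \cite{Bo}, van Dijk
\cite{vD}, and Lekadir and Aissani \cite{LA}. To our knowledge, the
time-uniform and stationary estimates for networks in this literature
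rely on the ergodicity of a given network, and they are not uniform in
its load or population. Fluid, diffusion and strong approximations
\cite{CM1,CM2,Ho,CDG} do allow several bottlenecks. However, they
describe the queues only up to errors that grow with the scale, and so
they do not control total variation. The difficulties that several
non-exponential clocks cause for Stein's method are discussed by
Braverman and Scully \cite{BS}.

We fix a number $\Lambda\geq2$ and make the following assumptions
throughout.

\smallskip
\noindent({\bf i}) The rates satisfy $1/\Lambda\leq\mu_i\leq\Lambda$.

\smallskip
\noindent({\bf ii}) All $G_i$ and $H_i$ belong to the class
$\mathcal G(\Lambda)$ of distributions $F$ on $(0,\infty)$ with
$\int y\,\dd F(y)=1$ and $\int\ee^{y/\Lambda}\dd F(y)\leq\Lambda$.

\smallskip
\noindent({\bf iii}) Each $G_i$ is \emph{regular}: it has a density
$g\leq\Lambda$ that is locally absolutely continuous on $(0,\infty)$,
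and $\int_{\{g>0\}}y^2g'(y)^2/g(y)\,\dd y\leq\Lambda$.

\smallskip
Since time can be rescaled, ({\bf i}) restricts only the ratios of the
rates. Every phase-type distribution with mean 1 is regular for some
$\Lambda$, as are the gamma and Weibull distributions with mean 1 and
shape at least 1. No smoothness is required of $H_i$, which may be a
lattice distribution. The quantity to be estimated is
\[
\mathcal D(G,H)=\sup_{\mu,\,N,\,x,\,t}\tv\bigl(Q^G(t),Q^H(t)\bigr).
\]
Here $\tv$ is the total variation distance between the distributions.
The supremum is over all rates satisfying ({\bf i}), all populations,
all initial allocations and all $t\geq0$.

We prove that $\mathcal D(G,H)\leq C\delta\log^{18}(1/\delta)$ if the
Hellinger distances between $G_i$ and $H_i$ are at most $\delta\leq1/2$.
If the Kolmogorov distances are at most $\delta$, then
$\mathcal D(G,H)\leq C\delta^{1/2}\log^{18}(1/\delta)$. The constant
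depends only on $P$ and $\Lambda$. Behind these bounds is a two-moment
principle. One may change the distributions of all services begun before
time $T-s$, keeping ({\bf ii}) and the variances, and the distribution
of $Q^G(T)$ moves by at most $Cs^{-1/2}\log^{18}s$ for $4\leq s\leq T$,
however large $T$ is.

Thus the results cover the joint distribution of all queues, bottlenecks
included, at every finite $N$, and the reference network need not be
Markovian. Our service rates are constant, so the state dependent hub of
\cite{A} is not a special case. We do not know whether the exponent
$1/2$ for Kolmogorov's metric can be improved.

The difficulty is that the two queue-length \emph{processes} are easy to
distinguish over a long interval, while neither forgets its past at a
rate independent of $N$. In the manner of Lindeberg, we replace $H$ by
$G$ in one interval $[T-2s,T-s)$ at a time. A smoothing estimate shows
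that each replacement has a small effect, but the number of intervals is
unbounded. The main step is to prove that only a bounded number of time
scales matter. Away from them every queue is, with high probability,
either very long or almost empty, and the earlier randomness of the long
queues conceals the replacement.

Section \ref{Smoothing} contains the smoothing estimate. Section
\ref{General} identifies the critical time scales and treats the
intervals that are far from them. The main results are formulated and
proved in Section \ref{Continuity}. Two lemmas containing routine
estimates are proved in the Appendix. The letters $C$ and $c$ stand for
positive constants that depend only on $P$ and $\Lambda$ and may change
from line to line. We write $|\cdot|$ for the $\ell^1$ norm,
$\|\cdot\|$ for its supremum over the time interval in question, $e_i$
for the unit vectors, and $\sd(F)$ for the standard deviation of $F$.
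The bound on the density gives $\sd(G_i)\geq c$.

\section{A closed network with regular service times: dependence on the
initial state}\label{Smoothing}

\subsection{The state of the network}
The state is $X(t)=(Q(t),r(t))$, where $Q$ is right-continuous. If
station $i$ is performing a service begun strictly before $t$ and
unfinished at $t$, then $r_i(t)$ is its remaining duration. Otherwise
$r_i(t)=0$. The initial state described in the Introduction is $(x,0)$.
The right limit $X(t+)$ also records the durations of services begun at
$t$.

In the \emph{mixed network with switching time} $\tau\in[0,\infty]$, the
services begun before $\tau$ have distributions $H_i$, and all others
have distributions $G_i$.

\begin{lem}\label{basic}
In a mixed network with any initial state, the expected number of
services begun in a time interval of length $a$ is at most $C(1+a)$. If
the initial state is $(x,0)$, then
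$\PP\{|r(t)|>a\}\leq\PP\{|r(t+)|>a\}\leq C\ee^{-ca}$ for all $t,a\geq0$.
\end{lem}

\subsection{The smoothing estimate}
Let $f$ be a Borel function of the state with values in $[0,1]$. For the
reference network put
\[
u_s(x,r)=\E\bigl[f(X^G(s+))\mid X^G(0)=(x,r)\bigr].
\]
We shall follow an infinitesimal delay through the network, as in
perturbation analysis \cite{Gl}, and cancel it gradually by shortening
the delayed services. This is an adaptation of Bismut's integration by
parts \cite{Bi}.

\begin{thm}\label{grad}
Fix $s>0$, a vector $x$ with $x_i>0$, and the coordinates $r_j$,
$j\neq i$. For $y>0$ let $U(y)$ be the value of $u_s(x,r)$ at $r_i=y$.
Let $U(0)=\sum_jp_{ij}u_s(x-e_i+e_j,r^0)$, where $r^0$ is $r$ with
$r_i=0$. Then, for $0\leq a<b<s$,
\begin{equation}\label{2.1}
|U(b)-U(a)|\leq C\int_a^b\Bigl(\frac1{s-y}+\frac1{\sqrt{s-y}}\Bigr)\dd y.
\end{equation}
\end{thm}

\begin{proof}
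The assertion bounds the total variation distance between two
distributions of $X(s+)$. We may therefore assume that $f$ has bounded
continuous derivatives in $r$. For $0<\epsilon<1$ put
\[
F=\frac1\epsilon\int_s^{s+\epsilon}f(X(t))\,\dd t.
\]
It suffices to prove \eqref{2.1} for $\E F$ with $C$ independent of
$\epsilon$, and then to let $\epsilon\downarrow0$.

Attach a routing decision to each pair (station, ordinal number of a
service). Let $\alpha$ run over the services whose durations are not
prescribed by $r$. Denote by $\xi_\alpha$, $\mu_\alpha$, $t_\alpha$ and
$t'_\alpha$ the length, rate, starting time and completion time of
$\alpha$. The length $\xi_\alpha$ has no influence on what happens up to
time $t_\alpha$.

A starting time is the maximum of the preceding completion time at the
same station and an arrival time. An arrival time is zero or an order
statistic of completion times. By induction over the completions,
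increasing one duration by $\varepsilon$ delays each completion by an
amount in $[0,\varepsilon]$. Hence $F$ is Lipschitz in each single
duration. The Lipschitz constant is at most $C/\epsilon$ times a bound
for the number of services begun in $[0,s+2]$. Such a bound, independent
of that duration and with all moments finite, is obtained by deleting
the service and letting the servers work without interruption.

In particular, $\E F$ is continuous in the positive coordinates of $r$,
and its limit as $r_i\downarrow0$ corresponds to $U(0)$. We may thus
assume that these coordinates are distinct and different from $s$ and
$s+\epsilon$. Since the lengths have densities, all completion times are
then almost surely distinct and different from $s$ and $s+\epsilon$.
Every service with $t_\alpha>0$ begins at the completion of exactly one
service, which we call its parent. The parent relation up to time
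$s+\epsilon$ is unchanged by small changes of the durations. Each
completion time is the sum of the durations along its line of ancestors.

Let $0<r_i<s$. Put $\chi_\alpha=1$ if $\alpha$ descends from the initial
service at station $i$, and $\chi_\alpha=0$ otherwise. Let
$\omega(t)=(s-t)^+/(s-r_i)$. Change $r_i$ at unit speed, and change the
duration of each $\alpha$ at speed
$\chi_\alpha[\omega(t'_\alpha)-\omega(t_\alpha)]$. Since
$\omega(r_i)=1$, the time $t'_\alpha$ moves at speed
$\chi_\alpha\omega(t'_\alpha)$, which is zero if $t'_\alpha>s$. So the
derivative of $F$ in this direction vanishes. With
$a_\alpha=\mu_\alpha(s-t_\alpha)^+$, this says that
\begin{equation}\label{2.2}
\frac{\partial F}{\partial r_i}=\frac1{s-r_i}\sum_\alpha
\chi_\alpha\min(\xi_\alpha,a_\alpha)\frac{\partial F}{\partial\xi_\alpha}.
\end{equation}

The variables $\chi_\alpha$ and $a_\alpha$ do not depend on
$\xi_\alpha$. Take expectations in \eqref{2.2} term by term, as the
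Lipschitz bound permits, and integrate by parts against the density $g$
of $\xi_\alpha$. By ({\bf iii}) the function $\min(y,a)g(y)$ has an
integrable derivative and vanishes at $0$ and $\infty$. We obtain
\[
\E\frac{\partial F}{\partial r_i}=-\frac1{s-r_i}\sum_\alpha\E[Fk_\alpha],
\qquad
k_\alpha=\chi_\alpha\Bigl(\mathbf 1\{\xi_\alpha<a_\alpha\}
+\min(\xi_\alpha,a_\alpha)\frac{g'(\xi_\alpha)}{g(\xi_\alpha)}\Bigr).
\]
Given all variables other than $\xi_\alpha$, the mean of $k_\alpha$ is
zero, and its second moment is at most
$C\mathbf 1\{r_i\leq t_\alpha<s\}$.

Order the services by starting time, breaking ties by station number.
The event that $\alpha'$ precedes $\alpha$ does not depend on
$\xi_\alpha$, and on this event neither does $k_{\alpha'}$. Hence the
$k_\alpha$ are orthogonal. By Lemma \ref{basic},
$\E(\sum k_\alpha)^2\leq C(1+s-r_i)$, and so
\[
\Bigl|\E\frac{\partial F}{\partial r_i}\Bigr|
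\leq\frac{C\sqrt{1+s-r_i}}{s-r_i}.
\]
Integration over $r_i$ gives \eqref{2.1}.
\end{proof}

\begin{cor}\label{lip}
For $s\geq2$ and any two states with the same number of units,
\[
|u_s(x,r)-u_s(x',r')|\leq\frac{C}{\sqrt s}\bigl(1+|x-x'|+|r|+|r'|\bigr).
\]
\end{cor}

\begin{proof}
We have $|U(y)-U(0)|\leq Cy/\sqrt s$ for all $y>0$. This follows from
\eqref{2.1} if $y\leq s/2$, and it is trivial otherwise. The value of
$u_s(x,r)$ at $r_i=0$ is $\E U(\xi/\mu_i)$, which is therefore within
$C/\sqrt s$ of $U(0)$. Changing one coordinate of $r$ at a time gives
\[
|u_s(x,r)-u_s(x,0)|\leq C(1+|r|)/\sqrt s.
\]
Next let $z$ be an allocation of $N-1$ units, and put
$v_i=u_s(z+e_i,0)$. We have just seen that
$|v_i-(Pv)_i|\leq C/\sqrt s$ for all $i$. The kernel of $I-P$ consists
of the constant vectors, so $|v_i-v_j|\leq C/\sqrt s$ for all $i,j$. It
remains to pass from $x$ to $x'$ by moving one unit at a time.
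\end{proof}

\section{A general closed network containing any number of
bottlenecks}\label{General}

\subsection{The fluid paths}
Let $R=I-P^\top$. The range of $R$ is the space $\mathbb V$ of vectors
with zero sum. Let $x\geq0$ with $|x|=N$, and let
$w:[0,\sigma]\to\mathbb V$ be right-continuous with left limits, with
$w(0)=0$. We call $(z,y)$ a \emph{path from $x$ with noise $w$} if
\begin{equation}\label{3.1}
z(t)=x-R\mu t+w(t)+Ry(t)\geq0,
\end{equation}
where $y$ is continuous and nondecreasing, $y(0)=0$, and
$\int z_i\,\dd y_i=0$ for each $i$.

As long as some coordinate $z_j$ stays positive, the other coordinates
solve the reflection problem of an open network. We use the following
facts about that problem (\cite{HR}, \cite[Chap.~14]{W02}). For every
input that is right-continuous with left limits and has a nonnegative
initial value, there is a unique solution. The solution is a Lipschitz
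function of the input in the supremum norm, with a constant depending
only on the routing matrix. The regulator $y$ does not increase when the
input is increased.

The next two lemmas belong to the circle of ideas of Chen and Mandelbaum
\cite{CM1,CM2}. We prove them in the form that we need.

\begin{lem}\label{fluid}
There is a set $\mathcal R\subset[0,\infty)$ of at most $K2^K$ numbers,
depending only on $P$ and $\mu$, with the following property. From every
$x$ there is a piecewise linear path $(\bar z,\bar y)$ with zero noise,
called the fluid path, such that for each $i$:

\noindent{\rm(a)} $\bar y_i$ is convex, and its slopes belong to
$\mathcal R$;

\noindent{\rm(b)} the slopes of $d_i(t)=\mu_it-\bar y_i(t)$ lie in
$[c,\Lambda]$;

\noindent{\rm(c)} $\bar z_i$ is concave on the interval where
$\bar y_i=0$, and it vanishes outside this interval.
\end{lem}

\begin{proof}
For a proper subset $J$ of the stations, consider the vectors
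$\eta\geq0$ supported on $J$ such that $(R\eta)_i\geq(R\mu)_i$ for
$i\in J$. Choose $v$ with $Rv=0$ and $c\leq v_i\leq\mu_i$. Then
$(\mu-v)\mathbf 1_J$ is one of these vectors. The off-diagonal entries
of $R$ are nonpositive, so the family is closed under minima and has a
least element $\eta^J\leq\mu-v$. By minimality,
$(R\eta^J)_i=(R\mu)_i$ whenever $\eta^J_i>0$. Let $\mathcal R$ consist
of all the numbers $\eta^J_i$.

Start with $J=\{i:x_i=0\}$. Let $\bar y$ grow at rate $\eta^J$ until a
positive coordinate of $\bar z$ reaches zero, and then repeat with the
new zero set $J'$. The support $J_0$ of $\eta^J$ lies in $J'$. Hence
$R(\eta^{J'}-\eta^J)\geq0$ on $J_0$, while $\eta^{J'}-\eta^J\geq0$ off
$J_0$. The principal submatrix of $R$ on $J_0$ has a nonnegative
inverse, so $\eta^{J'}\geq\eta^J$. The station $i$ that has just emptied
had $(R\eta^J)_i<(R\mu)_i$, which forces $\eta^{J'}_i>0$. Thus the
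support grows at each step, and there are at most $K$ steps. This proves
(a) and (b).

While $\bar y_i=0$, the function $\bar z_i$ is a linear function minus
$\sum_{j\neq i}p_{ji}\bar y_j$, and hence is concave. Afterwards
$\bar y_i$ is strictly increasing, so $\bar z_i=0$.
\end{proof}

\begin{lem}\label{stab}
There is $c_0>0$, depending only on $P$, such that any two paths from
the same $x$ with $\|w\|,\|w'\|\leq c_0N$ satisfy
$\|z-z'\|+\|y-y'\|\leq C\|w-w'\|$.
\end{lem}

\begin{proof}
By Lemma \ref{fluid}(c) the sets $\{t:\bar z_j(t)\geq N/K\}$ are closed
intervals, and they cover $[0,\sigma]$. So $[0,\sigma]$ splits into at
most $K$ intervals, on each of which one fixed coordinate $\bar z_j$ is
at least $N/K$. Take these intervals in order. In each of them the open
network estimate applies up to and including the first zero of $z_j$,
and by induction it gives $|z-\bar z|\leq C\|w\|$. If $Cc_0<1/K$, there
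can be no such zero. The same is true of $z'$. The open network estimate
therefore applies to the pair $(z,y)$, $(z',y')$ on each interval.
\end{proof}

\subsection{The noise of a network}
Consider a network with distributions in $\mathcal G(\Lambda)$, started
from $(x,r)$. Let $\xi_{i,k}$ and $\varphi_{i,k}$ be the length and the
destination for the $k$th service at station $i$. If $r_i>0$, the first
service lasts $r_i$ instead of $\xi_{i,1}/\mu_i$. Put
\[
V_i(u)=\sum_{k\leq u}(\xi_{i,k}-1),\qquad
W_i(u)=\sum_{k\leq u}(e_{\varphi_{i,k}}-P^\top e_i),\qquad
\zeta_i=W_i+V_iRe_i.
\]
Let $D_i(t)$ be the number of completions at station $i$ by time $t$,
and let $Y_i(t)$ be $\mu_i$ times its idle time. Since
$Q=x-RD+\sum_iW_i(D_i)$, the pair $(Q,Y)$ is a path with noise
\begin{equation}\label{3.2}
w(t)=\sum_i\bigl[W_i(D_i(t))+(\mu_it-Y_i(t)-D_i(t))Re_i\bigr].
\end{equation}

\begin{lem}\label{noise}
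Let $\sigma\geq2$, $\log^2\sigma\leq\lambda\leq\sqrt\sigma$,
$|r|\leq\lambda$ and $n=\lceil3\Lambda\sigma\rceil$. On $[0,\sigma]$ we
have
\begin{equation}\label{3.3}
\PP\{\|w\|>a\sqrt\sigma\}\leq C\ee^{-ca},\qquad a>0.
\end{equation}
Outside an event of probability at most $C\ee^{-c\lambda}$, we have
$D_i(\sigma)<n$ and
\begin{gather}
\Bigl|w(t)-\sum_j\zeta_j(D_j(t))\Bigr|+|r(t)|\leq C\lambda,\label{3.4}\\
|\mu_it-Y_i(t)-D_i(t)-V_i(D_i(t))|\leq C\lambda,\label{3.5}\\
|\zeta_i(u)-\zeta_i(v)|+|V_i(u)-V_i(v)|\leq C\lambda\sqrt{1+|u-v|},
\label{3.6}
\end{gather}
for all $i$, all $t\leq\sigma$ and all $u,v\in[0,n]$.
\end{lem}

A realization outside this event will be called \emph{typical}. We
record two consequences.

First, take $\lambda=\log^2\sigma$ and a typical realization. Suppose
that numbers $d_i\in[0,n]$ satisfy
$|\mu_it-Y_i(t)-d_i|\leq C\lambda\sqrt\sigma$. Then
$|D_i(t)-d_i|\leq C\lambda\sqrt\sigma$ by \eqref{3.5} and \eqref{3.6}.
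Since $\lambda^{3/2}\sigma^{1/4}\leq C\sigma^{1/3}$, it follows that
\begin{equation}\label{3.7}
w(t)=\sum_i\zeta_i(d_i)+O(\sigma^{1/3}).
\end{equation}
A typical realization has $\|w\|\leq C\lambda\sqrt\sigma$. By Lemma
\ref{stab}, we can therefore take $d_i=d_i(t)$ whenever $\|w\|\leq c_0N$.

Second, let two networks have the same initial state and the same routing
decisions. If both realizations are typical and both noises are at most
$c_0N$, then
\begin{equation}\label{3.8}
\|Q-Q'\|\leq C(a+\lambda^2),\qquad
a=\max_i\max_{u\leq n}|V_i(u)-V'_i(u)|.
\end{equation}
Indeed, put $\Theta=\|D-D'\|$. By \eqref{3.4} and \eqref{3.6},
$\|w-w'\|\leq C(a+\lambda+\lambda\sqrt\Theta)$. Lemma \ref{stab} gives
the same bound for $\|Q-Q'\|$ and $\|Y-Y'\|$. Then \eqref{3.5} and
\eqref{3.6} give it for $\Theta$ itself. Hence
$\Theta\leq C(a+\lambda^2)$, and \eqref{3.8} follows.

We also use Sakhanenko's form \cite{Sa} of the
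Koml\'os--Major--Tusn\'ady theorem. Let $Z_1,\dots,Z_n$ be independent
and centred, with $a\E|Z_k|^3\ee^{a|Z_k|}\leq\E Z_k^2$. They can be
coupled with independent centred normal variables of the same variances
so that the maximal difference $\Delta_n$ of the partial sums satisfies
$\E\ee^{c_*a\Delta_n}\leq1+a(\sum\E Z_k^2)^{1/2}$, where $c_*$ is an
absolute constant. One value of $a$ serves for all length distributions
$F\in\mathcal G(\Lambda)$ with $\sd(F)\geq c$. For such $F$, and
$\lambda,n$ as in Lemma \ref{noise}, there is thus a standard Brownian
motion $B_i$ with
\begin{equation}\label{3.9}
\PP\Bigl\{\max_{u\leq n}|V_i(u)-\sd(F)B_i(u)|>\lambda\Bigr\}
\leq C\ee^{-c\lambda}.
\end{equation}
The pairs $(V_i,B_i)$ are taken independent of each other and of the
routing.

\subsection{Non-critical time scales}
From now on $f$ depends on the queue-lengths only. Fix $\mu$, the
initial state $(x,0)$ and a time $T$, and put
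\[
h(s)=\E\,u_s(X^H(T-s)),\qquad 0\leq s\leq T.
\]
This is $\E f(Q(T))$ for the mixed network with switching time $T-s$. In
particular, $h(0)=\E f(Q^H(T))$ and $h(T)=\E f(Q^G(T))$. In this
subsection we assume that
\begin{equation}\label{3.10}
\sd(H_i)\geq\tfrac12\sd(G_i)\qquad\text{for all }i.
\end{equation}

The \emph{critical scales} are $1$, $T$, $N^2$ and the numbers
$\eta^{-2}$ with $\eta\in\mathcal R\setminus\{0\}$. Their positions
depend on $T$, $N$ and $\mu$, but there are at most $K2^K+3$ of them.
For $M\geq2$ we say that $s$ is \emph{$M$-separated} if $M\leq s$,
$sM\leq\min(T,N^2)$, and every $\eta\in\mathcal R$ satisfies
\[
\eta\leq(sM)^{-1/2}\qquad\text{or}\qquad\eta\geq(M/s)^{1/2}.
\]
In that case, for every fluid path and $0<\tau\leq\sigma\leq sM$,
\begin{equation}\label{3.11}
\bar y_i(\sigma)-\bar y_i(\sigma-\tau)\geq
\min\bigl\{\bar y_i(\sigma)-\sqrt\sigma,\ \tau(M/s)^{1/2}\bigr\}.
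\end{equation}
To see this, consider the right slope of $\bar y_i$ at $\sigma-\tau$. If
it is of the second kind, convexity gives the second bound. If it is of
the first kind, convexity gives
$\bar y_i(\sigma-\tau)\leq\sigma(sM)^{-1/2}\leq\sqrt\sigma$.

For the fluid path from an allocation $x$, define
\[
\Phi_i(x,\sigma)=\frac{\bar z_i(\sigma)+\bar y_i(\sigma)}{\sqrt\sigma}.
\]
At most one term of the numerator is nonzero. A large value of $\Phi_i$
means that the fluid path predicts either a queue or an amount of
idleness that is much greater than the noise.

\begin{lem}\label{dich}
There is $\beta\in(0,1/8]$, depending only on $P$ and $\Lambda$, such
that if $s$ is $M$-separated and $s\leq S\leq sM^{1/4}$, then for each
$i$
\[
\PP\bigl\{\Phi_i(Q^H(T-s-S),S)\leq M^\beta\bigr\}\leq CM^{-\beta}.
\]
\end{lem}

\begin{proof}
We may assume that $M$ is large. Put $m=M^{1/4}$ and let
$s\leq\sigma\leq sM^{1/2}$, so that $N\geq m\sqrt\sigma$. Start the
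perturbed network from a state $(x,r)$ with $|r|\leq\log^2\sigma$, and
set
\[
\Phi=\Phi_i(x,\sigma),\qquad\Phi'=\Phi_i(Q(3\sigma/4),\sigma/4).
\]
Let $\psi(a)=\min(1,b/a)$, with $\psi(0)=1$. We claim that there are
constants $b$ and $\vartheta<1$ such that
\begin{equation}\label{3.12}
\E\psi(\Phi')\leq\vartheta\psi(\Phi)+b/m.
\end{equation}
Follow the network up to time $3\sigma/4$, and the fluid path from
$Q(3\sigma/4)$ afterwards. This gives a path $(z,y)$ on $[0,\sigma]$
whose noise $w$ is constant after $3\sigma/4$, and
\[
\Phi'=2\,[z_i(\sigma)+y_i(\sigma)-y_i(3\sigma/4)]/\sqrt\sigma.
\]

\emph{The case $\Phi\geq b$.} Put $a=\min(\Phi,m)\geq b$. By
\eqref{3.11},
\[
\bar z_i(\sigma)+\bar y_i(\sigma)-\bar y_i(3\sigma/4)\geq(a-1)\sqrt\sigma.
\]
If $b\geq8$ and $\|w\|\leq ca\sqrt\sigma$ with $c$ small, then Lemma
\ref{stab} applies and yields $\Phi'\geq3a/2$. By \eqref{3.3}, we can
fix $b$ so large that
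\[
\E\psi(\Phi')\leq\frac{2b}{3a}+C\ee^{-ca}\leq\frac{3b}{4a}
\leq\frac34\psi(\Phi)+\frac bm.
\]

\emph{The case $\Phi<b$.} It is enough to show that
$\PP\{\Phi'\geq2b\}\geq c$. Choose $j$ with $\bar z_j(\sigma)\geq N/K$.
Then $j\neq i$, because $m$ is large, and $\bar z_j\geq N/(4K)$ on
$[\sigma/4,\sigma]$ by concavity. Let $\chi$ equal 0 up to $\sigma/4$,
equal 1 after $3\sigma/4$, and be linear in between. For a constant $a$
to be chosen, put $w^*=a\sqrt\sigma\,\chi\,(e_i-e_j)$.

By \eqref{3.3}, \eqref{3.7} and \eqref{3.9}, with probability tending to
1 as $M\to\infty$,
\[
w(t)=\sum_k\bigl[W_k(d_k(t))+\sd(H_k)B_k(d_k(t))Re_k\bigr]
+O(\sigma^{1/3}),\qquad t\leq3\sigma/4.
\]
With probability at least $1/2$ the routing terms are uniformly at most
$C\sqrt\sigma$. Write $e_i-e_j=R\gamma$ with $|\gamma|\leq C$. By Lemma
\ref{fluid}(b) and \eqref{3.10}, the function
$a\sqrt\sigma\gamma_k\chi(d_k^{-1}(\cdot))/\sd(H_k)$ has Cameron--Martin
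norm at most $Ca$. Therefore $B_k$ stays within $\sqrt\sigma$ of it on
$[0,d_k(\sigma)]$ with probability bounded below in terms of $a$. By
independence there are $a_0$, \emph{not depending on} $a$, and $p(a)>0$
such that, for all large $M$,
\[
\PP\{\|w-w^*\|\leq a_0\sqrt\sigma\}\geq p(a).
\]

On this event, and for large $M$, Lemma \ref{stab} shows that $z_j>0$ on
$[\sigma/4,\sigma]$ and that
$|z(\sigma/4)-\bar z(\sigma/4)|\leq Ca_0\sqrt\sigma$. On
$[\sigma/4,\sigma]$ both $z$ and $\bar z$ thus solve the open problem
for the stations other than $j$. Let $z^*$ solve this problem with the
input of $\bar z$ increased by $a\sqrt\sigma\chi e_i$. The inputs of $z$
and $z^*$ differ by at most $Ca_0\sqrt\sigma$. The regulator of $z^*$ is
at most $\bar y-\bar y(\sigma/4)$. Since $R_{ik}\leq0$ for $k\neq i$ and
$R_{ii}\leq1$, we get
\[
z^*_i(\sigma)\geq a\sqrt\sigma-\bar y_i(\sigma)\geq(a-b)\sqrt\sigma.
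\]
Hence $z_i(\sigma)\geq(a-b-Ca_0)\sqrt\sigma$. The choice $a=2b+Ca_0$
gives $\Phi'\geq2b$, and \eqref{3.12} is proved.

Now apply \eqref{3.12} at the times $T-s-\sigma$ with $\sigma=4^kS$, for
$k=\lfloor\log_4m\rfloor,\dots,1$. By Lemma \ref{basic}, the condition
on $r$ fails at each step with probability at most $C/m$. For a suitable
$\beta\leq1/8$ we obtain
\[
\E\psi\bigl(\Phi_i(Q^H(T-s-S),S)\bigr)
\leq\vartheta^{\lfloor\log_4m\rfloor}+C/m\leq CM^{-2\beta}.
\]
Markov's inequality completes the proof.
\end{proof}

The next theorem does not require $H$ to be close to $G$.

\begin{thm}\label{generic}
If \eqref{3.10} holds and $s$ is $M$-separated, then
$|h(s)-h(2s)|\leq CM^{-c}$.
\end{thm}

\begin{proof}
Again let $M$ be large. Put $L=M^\beta$ and $S=sL$, and note that
$L\leq M^{1/8}\leq s^{1/8}$. By Corollary \ref{lip}, $u_s(\cdot,0)$
extends to a function $v:\mathbb R^K\to[0,1]$ with Lipschitz constant
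$C/\sqrt s$. By the same corollary and Lemma \ref{basic}, $h(s)$ and
$h(2s)$ are within $C/\sqrt s$ of $\E v(Q(T-s))$, computed for the mixed
networks with switching times $T-s$ and $T-2s$ respectively.

Move the time origin to $T-s-S$. We must compare $\E v(Q(S))$ for two
networks that coincide up to time $S-s$. Construct them from independent
sequences of lengths and routing decisions in the three periods
$[0,S/2)$, $[S/2,S-s)$ and $[S-s,S]$. The two networks share the
sequences of the first two periods. Let $(x,r)$ now be the state at the
new origin, and let $(\bar z,\bar y)$ be the fluid path from $x$. Put
$\tau=s/L$ and $\lambda=\log^2S$, and let $c_1$ be a small constant.

By Lemmas \ref{basic}, \ref{noise} and \ref{dich}, outside an event of
probability at most $C/L$ both networks have the following properties:
\begin{itemize}
\item $\Phi_i(x,S)>L$ for all $i$;
\item $|r(t)|\leq\lambda$ at the times $0$, $S/2$, $S-s$ and $S-\tau$;
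\item each period is typical, with $\sigma=S$, and the approximation in
\eqref{3.9} holds for the second period;
\item $\|w\|\leq c_1L\sqrt S$ on $[0,S]$;
\item $|w(t)-w(S-\tau)|\leq L^{1/4}\sqrt\tau$ on $[S-\tau,S]$.
\end{itemize}
Since $L\sqrt S\leq N$, Lemma \ref{stab} is applicable. Let
$A=\{i:\bar z_i(S)>0\}$. This set is nonempty and is determined by $x$.

If $i\in A$, then $\bar z_i\geq L\sqrt S/2$ on $[S/2,S]$ by concavity.
So station $i$ is never idle during $[S/2,S]$.

If $i\notin A$, then $\bar y_i(S)>L\sqrt S$. Also
$\tau(M/s)^{1/2}\geq L\sqrt S$, because $L^5\leq M$. Hence \eqref{3.11}
gives $\bar y_i(S)-\bar y_i(S-\tau)\geq(L-1)\sqrt S$. Apply Lemma
\ref{stab} to the path that follows the network up to $S-\tau$ and is
fluid afterwards. It shows that the fluid path from $Q(S-\tau)$ has
positive idleness at station $i$ by time $\tau$, and is therefore empty
there at time $\tau$. A second application, on $[S-\tau,S]$, yields
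\begin{equation}\label{3.13}
Q_i(S)\leq CL^{1/4}\sqrt\tau=CL^{-1/4}\sqrt s,\qquad i\notin A.
\end{equation}

Define a linear map $\Pi$ by letting $\Pi e_k$ be the distribution of
the first position in $A$, time zero included, of the routing chain
started from $k$. Then $\Pi e_k=e_k$ for $k\in A$, and $\Pi Re_k=0$ for
$k\notin A$. Applying $\Pi$ to \eqref{3.1} on $[S/2,S]$ thus removes the
regulator. By \eqref{3.13}, $|Q(S)-\Pi Q(S)|\leq CL^{-1/4}\sqrt s$.
Since $\|Y-\bar y\|\leq C\|w\|\leq C\lambda\sqrt S$, we may use
\eqref{3.7} in the last two periods. As $S^{1/3}\leq\sqrt s/L$, the
result is
\begin{equation}\label{3.14}
Q(S)=\Pi\bigl[Q(S/2)-R\mu S/2+Z^{(2)}+Z^{(3)}\bigr]+O(L^{-1/4}\sqrt s).
\end{equation}
Here, with superscripts indicating the period,
\[
Z^{(2)}=\sum_k\zeta^{(2)}_k\bigl(d_k(S-s)-d_k(S/2)\bigr),\qquad
Z^{(3)}=\sum_k\zeta^{(3)}_k\bigl(d_k(S)-d_k(S-s)\bigr).
\]
Only $Z^{(3)}$ differs between the two networks, and its conditional
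mean norm is at most $C\sqrt s$ in both.

Within the error term of \eqref{3.14}, the part of $\Pi Z^{(2)}$ that
comes from the service lengths can be replaced by
\[
\mathcal N=\sum_k\sd(H_k)\,B_k\bigl(d_k(S-s)-d_k(S/2)\bigr)\,\Pi Re_k.
\]
Given $(x,r)$, this normal vector is independent of $Q(S/2)$, of the
routing part of $Z^{(2)}$, and of both versions of $Z^{(3)}$. The
vectors $\Pi Re_k$ span $\Pi\mathbb V$. By Lemma \ref{fluid}(b) and
\eqref{3.10}, the covariance of $\mathcal N$ on this space is at least
$cS$ times the identity. A shift by $q\in\Pi\mathbb V$ therefore changes
the distribution of $\mathcal N$ by at most $C|q|/\sqrt S$ in total
variation. (If $A$ is a single station, then $\Pi\mathbb V=\{0\}$ and
there is no shift.)

Both versions of $\Pi Z^{(3)}$ lie in $\Pi\mathbb V$. So the
expectations of $v$ at the two main terms differ by at most
$C\sqrt{s/S}=CL^{-1/2}$. The error term of \eqref{3.14} contributes
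$CL^{-1/4}$, and the exceptional event contributes $C/L$. Hence
$|h(s)-h(2s)|\leq CL^{-1/4}$.
\end{proof}

\section{Continuity of the queue-length distributions}\label{Continuity}

\subsection{Formulation of the main results}
In the following theorems, assumptions ({\bf i})--({\bf iii}) are in
force, $0<\delta\leq1/2$, and $C$ depends only on $P$ and $\Lambda$. The
first theorem is the two-moment principle.

\begin{thm}\label{thm1}
Suppose that $|\sd(G_i)-\sd(H_i)|\leq\delta$ for all $i$. Let
$\delta^{-2}\leq s\leq T$, and let $Q$ be the queue-length process of
the mixed network with switching time $T-s$. Then, for every $N$ and
every initial allocation,
\[
\tv\bigl(Q(T),Q^G(T)\bigr)\leq C\delta\log^{18}(1/\delta).
\]
\end{thm}

\begin{thm}\label{thm2}
If $\sup_y|G_i(y)-H_i(y)|\leq\delta$ for all $i$, then
\[
\mathcal D(G,H)\leq C\delta^{1/2}\log^{18}(1/\delta).
\]
\end{thm}

\begin{thm}\label{thm3}
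If $\int(\sqrt{\dd G_i}-\sqrt{\dd H_i})^2\leq\delta^2$ for all $i$, then
\[
\mathcal D(G,H)\leq C\delta\log^{18}(1/\delta).
\]
\end{thm}

Being uniform in time, the last two bounds pass to the limiting
distributions whenever these exist. The first corollary concerns the
approximate lack of memory used in \cite{A}.

\begin{cor}\label{memory}
Assume {\rm({\bf i})}, and let every $G_i$ be exponential with mean 1.
Let $\xi_i>0$ have distribution $H_i$ with mean 1. Suppose that, for
some $0<\epsilon\leq1/10$ and all $i$,
\[
\sup_{y,z\geq0}\bigl|\PP\{\xi_i\leq y+z\mid\xi_i>z\}-H_i(y)\bigr|<\epsilon.
\]
Then $\mathcal D(G,H)\leq C\epsilon^{1/2}\log^{18}(1/\epsilon)$.
\end{cor}

\begin{cor}\label{open}
Consider an open network of single-server stations with independent
renewal arrival streams, in which every station can be reached from
outside and every route eventually leads out. Let the interarrival times
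be subject to the same assumptions as the service times. Then Theorems
\ref{thm1}--\ref{thm3} hold for this network, with no stability
condition.
\end{cor}

The last statement shows what cannot be improved. In it, $H_1$ need not
belong to $\mathcal G(\Lambda)$.

\begin{prop}\label{lower}
Let $H_i=G_i$ for $i\geq2$. If $H_1$ has a finite mean different from 1,
then $\mathcal D(G,H)=1$. If $H_1$ has mean 1 and finite variance, then
\[
\mathcal D(G,H)\geq c\min\bigl\{1,|\sd(G_1)^2-\sd(H_1)^2|\bigr\}.
\]
\end{prop}

Thus the means must agree, and some control of the tails is necessary.
Moreover, take $\dd H_1=(1+\delta q)\dd G_1$, where $|q|\leq1$ and $q$
is orthogonal in $L^2(G_1)$ to $1$ and $y$, but not to $y^2$. The
Hellinger distance is then at most $\delta$, while $\mathcal D(G,H)$ is
at least a positive multiple of $\delta$. So Theorem \ref{thm3} is
optimal up to the logarithmic factor.

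\subsection{Background derivations and the proofs}
By enlarging $C$, we may assume that $\delta$ is small. Put
$\ell=\log^2(1/\delta)$, so that $\ee^{-c\ell}$ is smaller than any
fixed power of $\delta$.

The hypothesis of Theorem \ref{thm3} implies that of Theorem \ref{thm2}.
The latter, with ({\bf ii}), gives
$|G_i(y)-H_i(y)|\leq\min(\delta,C\ee^{-cy})$. Integrating against
$2y\,\dd y$ and using $\sd(G_i)\geq c$, we get
\begin{equation}\label{4.1}
|\sd(G_i)-\sd(H_i)|\leq C\delta\ell.
\end{equation}
Hence \eqref{3.10} holds in all three theorems. We begin with the most
recent services.

\begin{lem}\label{recent}
Under the hypothesis of Theorem \ref{thm2},
$|h(0)-h(s)|\leq C\delta\ell(1+\sqrt s)$ for $s\leq\min(T,1/\delta)$.
\end{lem}

\begin{proof}
Order the services begun in $[T-s,T)$ by starting time, breaking ties by
station number. Change their distributions from $G$ to $H$ one at a
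time, in this order. When a service is changed, all earlier ones follow
$H$ and all later ones follow $G$. If it begins at station $i$ at time
$T-t$, the conditional effect on $\E f(Q(T))$ is
\[
I=\int U(y/\mu_i)\,\dd(H_i-G_i)(y).
\]
Here $U$ is as in Theorem \ref{grad} with horizon $t$, and $U$ is
constant on $(t,\infty)$. We use the fact that the integral of a
function against $H_i-G_i$ is at most $\delta$ times its variation.

If $t\geq2\Lambda\ell$, replace $y$ by $\min(y,\ell)$ in the integrand,
at a cost of $C\ee^{-c\ell}$. By \eqref{2.1} the new integrand has
variation at most $C\ell/\sqrt t$.

If $t<2\Lambda\ell$, replace the integrand by zero on
$[\mu_it-\delta,\mu_it]$. This costs at most $C\delta$, because $G_i$
has a bounded density and $H_i$ is within $\delta$ of $G_i$. By
\eqref{2.1} the new integrand has variation at most $C\sqrt\ell$.

In both cases $|I|\leq C\delta\ell/\sqrt{1+t}+C\ee^{-c\ell}$. Summation
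over the services, with the help of Lemma \ref{basic}, gives the result.
\end{proof}

The rest of the past is reduced to a small number of intervals. Let
$\ell^{10}\leq s_0\leq T$. We call $[s,s+t]\subset[s_0,T]$ a
\emph{window} if
\[
t\leq\sigma\quad\text{and}\quad\sigma\geq\frac{s_0}{4\ell^4},
\qquad\text{where }\sigma=\min(s,N^2/\ell^2).
\]

\begin{lem}\label{reduce}
Assume \eqref{3.10}. If $|h(s)-h(s+t)|\leq\Gamma$ for every window, then
\[
|h(s_0)-h(T)|\leq C(\ell^5\Gamma+\delta).
\]
\end{lem}

\begin{proof}
Put $s_1=\ell^2(N+\ell)^2$. By Corollary \ref{lip}, two copies of the
reference network with $|r|,|r'|\leq\ell$ can be coupled so that, with
probability at least $1/2$, their states agree after time
$\ell(N+\ell)^2$. Make $\lfloor\ell\rfloor$ successive attempts,
starting from $X^H(T-s)$ and $X^G(T-s)$, and control the residual times
by Lemma \ref{basic}. This gives
\[
|h(s)-h(T)|\leq2^{-\lfloor\ell\rfloor}+C\ell\ee^{-c\ell}\leq\delta,
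\qquad s_1\leq s\leq T.
\]
We may therefore assume $s_0<s_1$. Then $N\geq\ell$ and
$s_1\leq4\ell^2N^2$.

Cut $[s_0,\min(T,s_1)]$ into blocks at the points $s=2^ks_0$. Let $M(s)$
be the minimum of $\max(s/\gamma,\gamma/s)$ over the critical scales
$\gamma$, and let $C_1$ be a large constant. Suppose that the left
endpoint $s$ of a block has $M(s)\geq\delta^{-C_1}$. Since
$1\leq s\leq\min(T,4\ell^2N^2)$, the scale $s$ is then $M(s)$-separated,
and the block is all of $[s,2s]$. By Theorem \ref{generic} these blocks
contribute at most $C\sum M(s)^{-c}$. This sum is bounded by two
geometric series for each critical scale, so it is at most $C\delta$
when $C_1$ is large.

At most $C\log(1/\delta)$ blocks remain. For $s\leq s_1$ we have
$\min(s,N^2/\ell^2)\geq s/(4\ell^4)$. Each remaining block is thus a
union of at most $4\ell^4+1$ windows.
\end{proof}

Consider now one window, and put $\lambda=\ell+\log^2\sigma$. Since
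$\sigma\geq\ell^6/4$, we have $\lambda\leq\sqrt\sigma$. For a family
$F=(F_i)$ of length distributions and a given state $(x,r)$, let
\[
\Psi_F=\E\bigl[u_s(X^F(t))\mid X^F(0)=(x,r)\bigr].
\]
The difference $h(s)-h(s+t)$ is the mean of $\Psi_H-\Psi_G$ at
$(x,r)=X^H(T-s-t)$. At a cost of $C\ee^{-c\ell}$, we consider only
states with $|r|\leq\ell$. Since $N\geq\ell\sqrt\sigma$, Lemma
\ref{noise} shows that a realization is typical and has $\|w\|\leq c_0N$
outside an event of probability $C\ee^{-c\ell}$.

Let $F_i\in\mathcal G(2\Lambda)$ and $\sd(F_i)\geq\sd(G_i)/2$. Couple
the networks $F$ and $G$ by using the same routing decisions and the
same Brownian motions in \eqref{3.9}. Outside a further event of
probability $C\ee^{-c\ell}$, the number $a$ in \eqref{3.8} is at most
\[
2\lambda+\max_i\Bigl(|\sd(F_i)-\sd(G_i)|\max_{u\leq n}|B_i(u)|\Bigr).
\]
Now \eqref{3.4}, \eqref{3.8}, Corollary \ref{lip} and the inequality
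$s\geq\sigma$ give
\begin{equation}\label{4.2}
|\Psi_F-\Psi_G|\leq C\Bigl(\max_i|\sd(F_i)-\sd(G_i)|
+\frac{\lambda^2}{\sqrt\sigma}+\ee^{-c\ell}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take for $s_0$ the number $s$ of the theorem. Every window has
$\sigma\geq\delta^{-2}/(4\ell^4)$, and hence
$\lambda^2/\sqrt\sigma\leq C\delta\ell^4$. By \eqref{4.2}, Lemma
\ref{reduce} applies with $\Gamma=C\delta\ell^4$. Thus
$|h(s_0)-h(T)|\leq C\delta\ell^9$ for every $f$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $s=\min(T,1/\delta)$. Lemma \ref{recent} gives
$|h(0)-h(s)|\leq C\delta^{1/2}\ell$. If $s<T$, then by \eqref{4.1} we
can apply Theorem \ref{thm1} with $\delta^{1/2}$ in place of $\delta$.
It gives $|h(s)-h(T)|\leq C\delta^{1/2}\ell^9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Lemma \ref{recent} gives $|h(0)-h(s)|\leq C\delta\ell^6$ for
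$s\leq\min(T,\ell^{10})$. By Lemma \ref{reduce} with $s_0=\ell^{10}$, it
is enough to show that in each window
\begin{equation}\label{4.3}
|\Psi_H-\Psi_G|\leq C\delta\ell^4.
\end{equation}
Put $\tau=\delta\sqrt\sigma$, and let $c_2$ be a small constant. If
$\tau\geq c_2$, then \eqref{4.3} follows from \eqref{4.1} and
\eqref{4.2}.

Let $\tau<c_2$, so that $\lambda\leq C\ell$. The term
$\lambda^2/\sqrt\sigma$ in \eqref{4.2} may now be too large. We shall
apply \eqref{4.2} to a magnified perturbation, and return to the given
one by analyticity.

Write $H_i$ as the sum of $(1+q_i)G_i$ and a singular part. We have
$(\sqrt{1+q}-1)^2\geq c\min(q^2,|q|)$ for $q\geq-1$. Hence the function
$q_i^\circ=q_i\mathbf 1\{|q_i|\leq\tau\}$ satisfies
$\int(q_i^\circ)^2\dd G_i\leq C\delta^2$. Also, the signed measure
$\nu_i=H_i-(1+q_i^\circ)G_i$ has total variation at most
$C\delta^2/\tau=C\delta/\sqrt\sigma$. Since $|\nu_i|\leq H_i+2G_i$,
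assumption ({\bf ii}) gives
$\int y\,\dd|\nu_i|\leq C\delta\ell/\sqrt\sigma$.

The function $G_i(y)-\frac12$ has $G_i$-integral zero. Moreover,
\[
\int y\bigl(G_i(y)-\tfrac12\bigr)\dd G_i(y)=\tfrac14\E|\xi-\xi'|\geq c,
\]
where $\xi,\xi'$ are independent with distribution $G_i$. So there are
$a_i,b_i=O(\delta\ell/\sqrt\sigma)$ such that
\[
\hat q_i(y)=q_i^\circ(y)-a_i-b_i\bigl(G_i(y)-\tfrac12\bigr)
\]
is orthogonal to $1$ and $y$ in $L^2(G_i)$. It satisfies
$|\hat q_i|\leq C\tau$ and $\int\hat q_i^2\,\dd G_i\leq C\delta^2$.

Put $F^\theta_i=(1+\theta\hat q_i)G_i$ for
$|\theta|\leq\theta_0=c_3/\tau$, where $c_3$ is chosen so that
$|\theta\hat q_i|\leq1/2$. Take $c_2\leq c_3/2$, so that
$\theta_0\geq2$. For real $\theta$ these are distributions in
$\mathcal G(2\Lambda)$, and by the Cauchy--Schwarz inequality
$|\sd(F^\theta_i)-\sd(G_i)|\leq C\theta_0\delta\leq C/\sqrt\sigma$.

We first compare $H$ with $F^1$. Their components are within
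$C\delta\ell/\sqrt\sigma$ in total variation. Use the same routing
decisions and couple each pair of lengths maximally. Let $m$ be the
number of unequal pairs among the first $n$ at all stations. Then
$\E m\leq C\delta\ell\sqrt\sigma$. Suppose that both realizations are
typical, with noises at most $c_0N$. If $m=0$, the states at time $t$
coincide. Otherwise the number $a$ in \eqref{3.8} is at most
$Cm\lambda$, by \eqref{3.6}. Corollary \ref{lip} gives
\begin{equation}\label{4.4}
|\Psi_H-\Psi_{F^1}|\leq C\ell^2\,\E m/\sqrt\sigma+C\ee^{-c\ell}
\leq C\delta\ell^3.
\end{equation}

To compare $F^1$ with $G$, define a polynomial by the following
expectation in the reference network:
\[
p(\theta)=\E\Bigl[\bigl(u_s(X^G(t))-\Psi_G\bigr)
\mathbf 1\{\max_iD_i(t)<n\}
\prod_{i=1}^K\prod_{k=1}^n\bigl(1+\theta\hat q_i(\xi_{i,k})\bigr)\Bigr].
\]
The expression in front of the product depends only on the routing and
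on the first $n$ lengths at each station. Hence
$p(\theta)=\Psi_{F^\theta}-\Psi_G+O(\ee^{-c\ell})$ on
$[-\theta_0,\theta_0]$. By \eqref{4.2}, $|p|\leq C\ell^2/\sqrt\sigma$ on
this interval. For complex $\theta$ with $|\theta|\leq\theta_0$, the
Cauchy--Schwarz inequality and the relation $\int\hat q_i\,\dd G_i=0$
give
\[
|p(\theta)|\leq(1+C\theta_0^2\delta^2)^{Kn/2}\leq C.
\]
By Cauchy's estimates, the Taylor polynomial $\tilde p$ of $p$ of degree
$\lceil\ell\rceil$ is within $C2^{-\ell}$ of $p$ for
$|\theta|\leq\theta_0/2$. A.~A.~Markov's inequality states that a
polynomial of degree $k$ on $[-a,a]$ has derivative at most $k^2/a$
times its maximum modulus. Therefore, on $[-\theta_0/2,\theta_0/2]$,
\[
|\tilde p'|\leq\frac{C\ell^2}{\theta_0}\cdot\frac{\ell^2}{\sqrt\sigma}
\leq C\delta\ell^4.
\]
This interval contains $[0,1]$, so
$|\Psi_{F^1}-\Psi_G|\leq C\delta\ell^4$. Together with \eqref{4.4}, this
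proves \eqref{4.3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{memory}]
By the theorem of Azlarov and Volodin \cite{AV}, as used in \cite{A},
the hypothesis implies $\sup_y|H_i(y)-(1-\ee^{-y})|\leq2\epsilon$. It
then also implies
\[
1-H_i(z+1)\leq(\ee^{-1}+3\epsilon)(1-H_i(z))\leq0.7\,(1-H_i(z)).
\]
So ({\bf ii}) and ({\bf iii}) hold once $\Lambda$ exceeds an absolute
constant, and Theorem \ref{thm2} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{open}]
Represent each arrival stream by an additional station whose service
times are the interarrival times. Send each departing unit to one of the
additional stations, chosen uniformly. This gives an irreducible closed
network. For fixed $T$, let the initial contents of the additional
stations tend to infinity. With probability tending to 1 they do not
empty by time $T$, and then the original stations evolve as in the open
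network. The bounds do not depend on these contents, so they pass to the
limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
For fixed $t$, let all $x_i\to\infty$. In the limit no station idles,
and the $D_i$ are independent renewal processes. Furthermore,
$Q_1(t)-x_1$ is the first coordinate of $-RD(t)+\sum_iW_i(D_i(t))$. Now
let $t\to\infty$, noting that $R_{11}>0$.

If the mean of $H_1$ is not 1, then $(Q_1(t)-x_1)/t$ has different
constant limits in the two networks, so $\mathcal D(G,H)=1$. If the mean
is 1, apply the central limit theorem for renewal reward processes.
After the same centring and scaling, the limits are normal with
variances $a+\mu_1R_{11}^2\sd(G_1)^2$ and $a+\mu_1R_{11}^2\sd(H_1)^2$,
where $a\in[0,C]$ is common to both. The Kolmogorov distance between
these normal distributions is a lower bound for $\mathcal D(G,H)$, and
it is at least the stated quantity.
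\end{proof}

\section*{Appendix: Proofs of Lemmas \ref{basic} and \ref{noise}}

\begin{proof}[Proof of Lemma \ref{basic}]
By ({\bf ii}) and the Paley--Zygmund inequality, each new service lasts
at least $1/(2\Lambda)$ with conditional probability at least $c$. At
most $2\Lambda+1$ such services can begin at one station in a unit
interval. This proves the first assertion.

A service begun in $(t-k-1,t-k]$ can have remaining duration greater
than $a/K$ at time $t$ only if its duration exceeds $k+a/K$. The
conditional probability of this is at most $C\ee^{-c(k+a)}$. Summing
over the services and over $k\geq0$ proves the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
The work $\mu_it-Y_i(t)$ done at station $i$ differs from
$D_i(t)+V_i(D_i(t))$ by at most
\begin{equation}\tag{A.1}
\mu_ir_i+\xi_{i,1}+\xi_{i,D_i(t)+1}.
\end{equation}
By ({\bf ii}), the maximal form of Bernstein's inequality gives
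\begin{equation}\tag{A.2}
\PP\Bigl\{\max_{u\leq k}\bigl(|V_i(u)|+|W_i(u)|\bigr)>y\Bigr\}
\leq C\exp\bigl(-c\min(y^2/k,y)\bigr).
\end{equation}
If $D_i(\sigma)\geq k$, then
$\xi_{i,2}+\dots+\xi_{i,k}\leq\Lambda\sigma$. Hence
\begin{equation}\tag{A.3}
\PP\{D_i(\sigma)\geq k\}\leq C\ee^{-ck},\qquad k\geq3\Lambda\sigma.
\end{equation}

Apply (A.2) with $y=\lambda\sqrt k$ to every block of $k$ consecutive
indices in $\{1,\dots,n\}$, and apply (A.3) with $k=n$. Since
$\lambda\geq\log^2\sigma$, the factor $n^2$ from the union bound is
absorbed in $C\ee^{-c\lambda}$. This proves that $D_i(\sigma)<n$ and
that \eqref{3.6} holds, outside an event of the stated probability. In
particular, $\xi_{i,k}\leq C\lambda$ for $k\leq n$. Now \eqref{3.4} and
\eqref{3.5} follow from (A.1) and \eqref{3.2}.

For \eqref{3.3}, let $a\geq1$, and use (A.2) and (A.3) with
$k=\lceil3\Lambda\sigma+a\rceil$ and $y=a\sqrt\sigma$. Outside an event
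of probability $C\ee^{-ca}$, relations (A.1) and \eqref{3.2} give
$\|w\|\leq Ca\sqrt\sigma$. This is \eqref{3.3} after a change of
constants.
\end{proof}

\end{document}
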